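\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\oG}{\overline{G}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Monotone Optimal Prices in Multi Server Systems:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider a loss system with finitely many servers, renewal arrivals, exponential service times, and independent positive valuations that have a common continuous distribution with finite mean. Krishnan, Singh, Maguluri and Parag showed that the reward differences in Bellman's equation for this system are positive and increasing in the number of busy servers, and hence that the optimal prices are nondecreasing. We give a short proof of this theorem. Subtracting consecutive Bellman equations eliminates the revenue rate, and the theorem follows by inspecting a smallest and a largest reward difference. The argument needs neither induction nor value iteration. It also shows that the reward differences grow at least geometrically. As consequences, we obtain existence and uniqueness of the solution, and recover the fixed point theorem of the same authors for Poisson arrivals.
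\end{abstract}

\section{Introduction}
A provider who rents out a fixed pool of servers gives something up with every sale. The admitted job occupies a server for a random time, during which a customer willing to pay more may be turned away. The best price balances the immediate payment against this opportunity cost. One expects the cost, and with it the price, to rise as the pool fills up.

Krishnan, Singh, Maguluri and Parag~\cite{KSMP} establish this for renewal arrivals, exponential service times and general continuous valuations. Their structural result is~\cite[Theorem~23]{KSMP}. With renewal arrivals any number of jobs can depart between two decisions, so the Bellman equation for a state involves all the lower states. Much of their proof is spent on the resulting sums of departure probabilities.

We show that these sums need not be evaluated. The opportunity cost in a state is a weighted sum of the reward differences up to that state, with total weight less than one. In turn, each reward difference lies between two consecutive opportunity costs. So a positive maximum of the first few reward differences can only be attained at the last of them.

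\subsection{Our Contribution}
We work throughout with the model of~\cite{KSMP}, recalled in Section~\ref{sec:model}. Our results are the following.
\begin{enumerate}
\item We prove~\cite[Theorem~23]{KSMP} in full, for every solution of Bellman's equations and every choice of maximizing prices (Theorem~\ref{thm:main}). The proof is entirely contained in Section~\ref{sec:general} and relies on no outside result. Interarrival times need not have a density.
\item The same proof gives $\Delta(i)\le\gamma\Delta(i+1)$ for the reward differences, where $\gamma<1$ is the probability that a service time exceeds an interarrival time.
\item We deduce that Bellman's equations determine the revenue rate and the reward differences uniquely, that an optimal price vector exists, and that every optimal price vector is nondecreasing (Proposition~\ref{prop:exist}). Existence is an assumption in~\cite{KSMP}.
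\item For Poisson arrivals, we recover the monotonicity lemma and the fixed point theorem~\cite[Lemma~18, Theorem~19]{KSMP} (Corollary~\ref{cor:poisson}).
\end{enumerate}

\subsection{Related Work}
Monotonicity of optimal prices is a classical subject, and our contribution is the proof. For Poisson arrivals, monotone prices were obtained by Low~\cite{Low} for the $M/M/s$ queue, and by Paschalidis and Tsitsiklis~\cite{PT} for a loss system. For renewal arrivals, threshold admission policies are studied in~\cite{Stidham,NP}, and for a two class loss system in~\cite{OW}. Feinberg and Yang~\cite{FY} obtain monotone optimal prices for a $GI/M/k/N$ queue with several customer types and holding costs.

The standard route to such results is to propagate monotonicity and concavity of the value function through value iteration. This method is surveyed by Koole~\cite{Koole}, and is applied to the Poisson version of the present model by Besbes, Elmachtoub and Sun~\cite{BES}. To obtain Theorem~\ref{thm:main} in this way, one checks that both the pricing step and the departure step preserve these properties. One then passes to the average reward limit, identifies that limit with the given solution, and treats strict inequalities separately. Our proof has none of these stages. Stidham and Weber~\cite{SW} give a simple method for undiscounted problems whose transitions are skip free to the left. The chain seen by arrivals here is instead skip free to the right.

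The closest work is~\cite[Appendix~C]{KSMP}, which also argues directly from Bellman's equations. It runs a simultaneous induction on two chains of inequalities, with a separate base case and a three part lemma on departure probabilities. The induction is written out to exclude $\Delta(0)\le0$, and its mirror image is needed for the increase. We take three ingredients from that paper: subtracting consecutive equations, coupling departures through indicator variables, and the elementary properties of the map $m$ in Lemma~\ref{lem:m}. We prove them again here. We replace the induction by a comparison at an extremal index, which is the familiar device behind discrete maximum principles.

\emph{Notation:} We write $\R_+\triangleq[0,\infty)$, $[n]\triangleq\{1,\dots,n\}$, $\cX\triangleq\{0,\dots,K\}$ and $\cX'\triangleq\{0,\dots,K-1\}$. Empty sums are zero.

\section{System Model}
\label{sec:model}
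There are $K\ge1$ servers and no waiting room. Interarrival times are i.i.d.\ copies of a positive random variable $U$ with finite mean $1/\lambda$. Service times are i.i.d.\ exponential with rate $\mu$. Valuations are i.i.d.\ and positive, with finite mean and a continuous distribution function $G$, and we set $\oG\triangleq1-G$. The three sequences are independent.

A job that finds $i<K$ busy servers is quoted a price $p_i$. If its valuation is at least $p_i$, it pays and enters service. Otherwise it is lost, as is a job that finds $K$ busy servers. Let $R(t)$ be the revenue collected by time $t$ under the price vector $\bp=(p_i:i\in\cX')$, and let $R(K,\bp)\triangleq\lim_{t\to\infty}\E R(t)/t$.

\begin{problem}
\label{prob:main}
Maximize $R(K,\bp)$ over $\bp\in\R_+^{\cX'}$.
\end{problem}

To describe departures, take independent service times $S_1,\dots,S_K$, independent of $U$, and define
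\begin{equation}
\label{eq:Y}
Y_i\triangleq\sum_{r=1}^{i}\ind{S_r>U},\quad i\in\cX,
\qquad\qquad
\gamma\triangleq\P\{S_1>U\}=\E e^{-\mu U}\in(0,1).
\end{equation}
If $i$ servers are busy just after an arrival, the number seen busy by the next arrival is distributed as $Y_i$. We write $a_{i,j}\triangleq\P\{Y_i\le j\}$.

\section{Optimal Pricing for General Arrival Processes}
\label{sec:general}

\subsection{The MDP formulation}
The state of the Markov decision problem (MDP) is the number of busy servers seen by an arrival. With revenue rate $\theta$ and relative reward $h$, Bellman's equations are
\begin{equation}
\label{eq:bellman-h}
h(i)+\frac{\theta}{\lambda}=
\begin{cases}
\max_{u\ge0}\big[u\oG(u)+\oG(u)\,\E h(Y_{i+1})+G(u)\,\E h(Y_i)\big],& i\in\cX',\\
\E h(Y_K),& i=K.
\end{cases}
\end{equation}
Define the reward differences $\Delta(i)\triangleq h(i)-h(i+1)$ for $i\in\cX'$. Since $h(Y_i)-h(i)=\sum_{j<i}\ind{Y_i\le j}\Delta(j)$ and $a_{i,i}=1$, we have
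\begin{align}
c_i&\triangleq\E h(Y_i)-h(i)=\sum_{j=0}^{i-1}a_{i,j}\Delta(j),&& i\in\cX,\label{eq:c}\\
b_i&\triangleq\E h(Y_i)-\E h(Y_{i+1})=c_i+\Delta(i)-c_{i+1}=\sum_{j=0}^{i}(a_{i,j}-a_{i+1,j})\Delta(j),&& i\in\cX'.\label{eq:b}
\end{align}
The number $b_i$ is the opportunity cost of an admission in state $i$. For $B\in\R$, let
\[
m(B)\triangleq\max_{u\ge0}\,(u-B)\oG(u),
\]
and let $u^\ast(B)$ be the set of maximizers. We cover the full state by the convention $b_K\triangleq\infty$ and $m(\infty)\triangleq0$. Then Eq.~\eqref{eq:bellman-h} reads
\begin{equation}
\label{eq:bellman}
m(b_i)+c_i=\frac{\theta}{\lambda},\quad i\in\cX,
\end{equation}
and the maximizing prices in state $i\in\cX'$ are the elements of $u^\ast(b_i)$. These are the equations of~\cite[Section~6]{KSMP}, with the same $\Delta(i)$, $a_{i,j}$ and $b_i$.

\subsection{Auxiliary maps}
The function $u\mapsto(u-B)\oG(u)$ is continuous and is nonnegative for $u\ge B$. It vanishes at infinity because valuations have finite mean. So its maximum is attained and $m\ge0$. Since valuations are positive, $m(B)>0$ whenever $B\le0$.

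\begin{lem}
\label{lem:m}
Let $B\in\R$ and $B<B'\le\infty$.
\begin{enumerate}[(a)]
\item $m(B')\le m(B)$, with strict inequality if $m(B)>0$.
\item If $B'$ is finite, then $B+m(B)\le B'+m(B')$.
\item If $m(B')>0$, then $u\le u'$ for all $u\in u^\ast(B)$ and $u'\in u^\ast(B')$.
\end{enumerate}
\end{lem}
\begin{proof}
For finite $B'$, take $u\in u^\ast(B)$ and $u'\in u^\ast(B')$. Using each price in the other maximization gives
\begin{equation}
\label{eq:swap}
(B'-B)\oG(u')\le m(B)-m(B')\le(B'-B)\oG(u).
\end{equation}
Part (b) follows from $\oG(u)\le1$. If $m(B')=0$, which includes $B'=\infty$, part (a) is clear. Otherwise $u'>B'$ and $\oG(u')>0$, and Eq.~\eqref{eq:swap} gives both (a) and $\oG(u)\ge\oG(u')$. Then $u>u'$ would imply $(u-B')\oG(u)>m(B')$, which is impossible. This proves (c).
\end{proof}

The next lemma describes the linear map from $\Delta$ to $b$, and removes $\theta$ from the equations.

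\begin{lem}
\label{lem:key}
Let $\Delta\in\R^{\cX'}$.
\begin{enumerate}[(a)]
\item For $i\in\cX'$ we have $b_i=\sum_{j=0}^{i}w_{i,j}\Delta(j)$, with weights $w_{i,j}\ge0$ that do not depend on $\Delta$ and satisfy $w_{i,i}>0$ and $\sum_{j=0}^{i}w_{i,j}=\gamma$.
\item The pair $(\theta,\Delta)$ solves Eq.~\eqref{eq:bellman} if and only if $\theta=\lambda m(b_0)$ and
\begin{equation}
\label{eq:key}
\Delta(i)=\big[b_i+m(b_i)\big]-m(b_{i+1}),\quad i\in\cX'.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
\begin{enumerate}[(a)]
\item By Eqs.~\eqref{eq:Y} and~\eqref{eq:b}, $w_{i,j}=\P\{Y_i\le j<Y_{i+1}\}=\P\{Y_i=j,\ S_{i+1}>U\}$. These sum to $\gamma$, and $w_{i,i}=\E e^{-(i+1)\mu U}>0$.
\item Subtract consecutive equations in~\eqref{eq:bellman}, and use $c_{i+1}-c_i=\Delta(i)-b_i$ and $c_0=0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The optimal pricing}
By Lemma~\ref{lem:m}, the right side of Eq.~\eqref{eq:key} is nondecreasing in both $b_i$ and $b_{i+1}$. It equals $B$ when both are replaced by the same real number $B$. We apply this observation once from below and once from above.

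\begin{thm}
\label{thm:main}
Let $(\theta,\Delta)$ be any solution of Eq.~\eqref{eq:bellman}.
\begin{enumerate}[(a)]
\item The revenue rate $\theta$ is positive.
\item The sequences $(\Delta(i):i\in\cX')$ and $(b_i:i\in\cX')$ are positive and strictly increasing. Moreover, $\Delta(i)\le\gamma\Delta(i+1)$ for $0\le i\le K-2$.
\item Every choice of prices $u_i^\ast\in u^\ast(b_i)$ satisfies $u_0^\ast\le u_1^\ast\le\dots\le u_{K-1}^\ast$.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Step 1: The minimum.}
Suppose that $\delta\triangleq\min_j\Delta(j)\le0$, and let $i$ be the largest index with $\Delta(i)=\delta$. By Lemma~\ref{lem:key}(a), $b_i\ge\gamma\delta\ge\delta$. Also $b_{i+1}>\gamma\delta\ge\delta$, because $b_{i+1}$ is either infinite or gives positive weight to $\Delta(i+1)>\delta$. As $m(\delta)>0$, Eq.~\eqref{eq:key} and Lemma~\ref{lem:m} yield
\[
\Delta(i)>\big[\delta+m(\delta)\big]-m(\delta)=\delta,
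\]
a contradiction. Hence all the $\Delta(i)$ are positive, and so are all the $b_i$.

\textbf{Step 2: The maximum.}
Fix $i\le K-2$ and let $M\triangleq\max_{j\le i+1}\Delta(j)>0$. By Lemma~\ref{lem:key}(a), $b_j\le\gamma M$ for all $j\le i+1$. So Eq.~\eqref{eq:key} and Lemma~\ref{lem:m} yield
\[
\Delta(j)\le\big[\gamma M+m(\gamma M)\big]-m(\gamma M)=\gamma M<M,\quad j\le i.
\]
Therefore $M=\Delta(i+1)$, and $\Delta(i)\le\gamma\Delta(i+1)$.

\textbf{Step 3: The prices.}
Since $\Delta$ is positive and increasing, $b_i\le\gamma\Delta(i)<\Delta(i)$ for all $i\in\cX'$. By Eq.~\eqref{eq:key}, this says that $m(b_i)>m(b_{i+1})$. Thus
\begin{equation}
\label{eq:chain}
\frac{\theta}{\lambda}=m(b_0)>m(b_1)>\dots>m(b_{K-1})>m(b_K)=0.
\end{equation}
This proves (a). Since $m$ is nonincreasing, it also shows that $b_i$ is strictly increasing, which completes (b). Part (c) now follows from Lemma~\ref{lem:m}(c).
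\end{proof}

\begin{rem}
The word ``increasing'' for the prices in~\cite[Theorem~23(c)]{KSMP} has to be read in the weak sense, since all the prices can coincide (Example~\ref{ex:tie}). However, a tie can occur only at a point where $G$ is not differentiable. Indeed, suppose that $u_i^\ast=u_{i+1}^\ast=u$ and that $G'(u)$ exists. By Eq.~\eqref{eq:chain}, $u>b_{i+1}>0$ and $\oG(u)>0$. The first order conditions give $\oG(u)=(u-b_i)G'(u)=(u-b_{i+1})G'(u)$, which contradicts $b_i<b_{i+1}$.
\end{rem}

\begin{rem}
\label{rem:weights}
The proof of Theorem~\ref{thm:main} is unchanged if the weights in Lemma~\ref{lem:key}(a) only sum to at most $\gamma$, for some $\gamma<1$. In particular, it does not need the departure step to preserve concavity. Example~\ref{ex:rates} gives a system where that property fails and the proof still applies.
\end{rem}

\section{Existence and Computation of the Optimal Solution}
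\label{sec:exist}
Theorem~\ref{thm:main} concerns an arbitrary solution of Bellman's equations, and its proof is complete. We now record that there is exactly one solution $(\theta,\Delta)$, and that it settles Problem~\ref{prob:main}.

\begin{prop}
\label{prop:exist}
\begin{enumerate}[(a)]
\item Eq.~\eqref{eq:bellman} has a unique solution $(\theta^\ast,\Delta)$.
\item The maximum of $R(K,\bp)$ is $\theta^\ast$, and $\bp$ attains it if and only if $p_i\in u^\ast(b_i)$ for all $i\in\cX'$. In particular, every optimal price vector is nondecreasing.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

For Poisson arrivals, the equations of~\cite[Section~5]{KSMP} are
\begin{equation}
\label{eq:poisson}
\lambda m(b_0)=\theta,\qquad
\lambda m(b_i)+i\mu b_{i-1}=\theta\ \ (i\in[K-1]),\qquad
K\mu b_{K-1}=\theta,
\end{equation}
where the unknown written $\Delta(i)$ in that section is our $b_i$. Following that paper, define
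\[
g_{K-1}(\theta)\triangleq\frac{\theta}{K\mu},\qquad
g_{i-1}(\theta)\triangleq\frac{\theta-\lambda m(g_i(\theta))}{i\mu}\ \ (i\in[K-1]),\qquad
H(\theta)\triangleq\lambda m(g_0(\theta)).
\]
Algorithm~1 of~\cite{KSMP} starts from the interval $I_0\triangleq[0,H(0)]$. Given $I_k$ with midpoint $t_k$, it forms $I_{k+1}$ by intersecting $I_k$ with the closed interval whose endpoints are $t_k$ and $H(t_k)$.

\begin{cor}
\label{cor:poisson}
Suppose that arrivals are Poisson.
\begin{enumerate}[(a)]
\item Eq.~\eqref{eq:poisson} has a unique solution. It satisfies $\theta=\theta^\ast>0$ and $0<b_0<\dots<b_{K-1}$, and the corresponding prices are optimal and nondecreasing.
\item The unique fixed point of $H$ is $\theta^\ast$.
\item The nested intervals $I_k$ contain $\theta^\ast$, and $I_k$ has length at most $2^{-k}H(0)$.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~\ref{app:poisson}.
\end{proof}

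\section{Conclusion}
We derived the monotonicity of optimal prices in a loss system with renewal arrivals and exponential service from one identity, Eq.~\eqref{eq:key}, and two extremal comparisons. The only information needed about departures was that the opportunity costs are triangular weighted sums of the reward differences, with nonnegative weights, positive diagonal and total weight below one. Our argument uses a state that consists of a single count. It does not address non-exponential service times, for which elapsed service times enter the state.

\appendix
\section{Examples}
\begin{exmp}
\label{ex:tie}
Let valuations be uniform on $[2,3]$, and let $\gamma\le1/3$. Then $m(0)=2$, and $u^\ast(B)=\{2\}$ for all $B\le1$. Eq.~\eqref{eq:key} at $i=K-1$ gives $\Delta(K-1)\le\gamma\Delta(K-1)+2$. Hence $b_i\le\gamma\Delta(K-1)\le2\gamma/(1-\gamma)\le1$ for all $i\in\cX'$, and the optimal price is $2$ in every state of $\cX'$.
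\end{exmp}

\begin{exmp}
\label{ex:rates}
Suppose that the total service rate with $i$ jobs present is $\mu_i$, where $0=\mu_0<\mu_1\le\dots\le\mu_K$. Now $Y_i$ is the position at time $U$ of a pure death process started from $i$. Couple the processes started from $i$ and $i+1$ as follows. In states $n$ and $n+1$, both move down at rate $\mu_n$. The upper one moves down alone at rate $\mu_{n+1}-\mu_n$, after which they coincide. Then $Y_{i+1}-Y_i\in\{0,1\}$, so the weights $w_{i,j}=\P\{Y_i\le j<Y_{i+1}\}$ satisfy
\[
w_{i,i}=\E e^{-\mu_{i+1}U}>0,\qquad
\sum_{j=0}^{i}w_{i,j}=\P\{Y_{i+1}\ne Y_i\}\le\P\{Y_{i+1}\ne0\}<1.
\]
By Remark~\ref{rem:weights}, Theorem~\ref{thm:main} holds with $\gamma$ equal to the largest of these sums. However, the map $h\mapsto(\E h(Y_i):i\in\cX)$ need not preserve concavity. For $K=2$, Poisson arrivals of rate $1$, $\mu_1=1$ and $\mu_2=3$, it sends $(0,-1,-2)$ to $(0,-\frac12,-\frac78)$.
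\end{exmp}

\section{Proofs for existence and computation}

\subsection{Proof of Proposition~\ref{prop:exist}}
\label{app:exist}
\textbf{Step 1: Existence.}
Let $T\Delta$ be the vector of right sides in Eq.~\eqref{eq:key}. By Lemmas~\ref{lem:m} and~\ref{lem:key}(a), the map $T$ is continuous and preserves the componentwise order, and $T0\ge0$. Let $L\triangleq m(0)/(1-\gamma)$. The image of the constant vector $L$ has entries $\gamma L$, except for the last entry, which is $\gamma L+m(\gamma L)\le L$. Hence the iterates $T^n0$ are nondecreasing in $n$ and bounded by $L$. Their limit solves Eq.~\eqref{eq:key}, and gives a solution of Eq.~\eqref{eq:bellman} by Lemma~\ref{lem:key}(b).

\textbf{Step 2: Optimality.}
This is the usual verification argument. Fix any solution $(\theta,\Delta)$ and any price vector $\bp$. The states $Z_n$ seen by successive arrivals form a finite Markov chain, which can move to $0$ from every state. So it has a unique stationary distribution $\pi$, and $\pi_0>0$. By the ergodic theorem, the average payment per arrival tends almost surely to $\sum_{i\in\cX'}\pi_ip_i\oG(p_i)$. Payments are bounded, and the number of arrivals per unit time tends to $\lambda$ almost surely and in mean. Therefore $R(K,\bp)=\lambda\sum_{i\in\cX'}\pi_ip_i\oG(p_i)$.

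For $i\in\cX'$, let $\varepsilon_i\triangleq m(b_i)-(p_i-b_i)\oG(p_i)\ge0$. Eqs.~\eqref{eq:c}--\eqref{eq:bellman} give
\[
p_i\oG(p_i)+\E\big[h(Z_{n+1})-h(Z_n)\,\big|\,Z_n=i\big]=c_i+(p_i-b_i)\oG(p_i)=\frac{\theta}{\lambda}-\varepsilon_i .
\]
In state $K$ there is no payment, and the expected change in $h$ is $c_K=\theta/\lambda$. Averaging under $\pi$ cancels the changes in $h$, so
\[
R(K,\bp)=\theta-\lambda\sum_{i\in\cX'}\pi_i\varepsilon_i .
\]
Thus $\theta$ is the maximum revenue rate, and it is attained when $p_i\in u^\ast(b_i)$ for all $i$.

Conversely, let $\bp$ be optimal. If $i\in\cX'$ and $\pi_i>0$, then $\varepsilon_i=0$. By Eq.~\eqref{eq:chain} this forces $\oG(p_i)>0$, and so $\pi_{i+1}\ge\pi_i\oG(p_i)w_{i,i}>0$. Starting from $\pi_0>0$, we get $\varepsilon_i=0$ for all $i\in\cX'$. Theorem~\ref{thm:main}(c) then shows that $\bp$ is nondecreasing.

\textbf{Step 3: Uniqueness.}
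Step 2 determines $\theta$. Given $\Delta(0),\dots,\Delta(i-1)$ for some $i\in\cX'$, Eq.~\eqref{eq:bellman} determines $m(b_i)$, which is positive by Eq.~\eqref{eq:chain}. This determines $b_i$ by Lemma~\ref{lem:m}(a), and then $\Delta(i)$ because $w_{i,i}>0$.\qed

\subsection{Proof of Corollary~\ref{cor:poisson}}
\label{app:poisson}
\begin{enumerate}[(a)]
\item With $i\in[K]$ busy servers, the next event is an arrival with probability $\lambda/(\lambda+i\mu)$, and a departure otherwise. By memorylessness, every $h$ satisfies
\[
(\lambda+i\mu)\,\E h(Y_i)=\lambda h(i)+i\mu\,\E h(Y_{i-1}),
\]
that is, $\lambda c_i=i\mu b_{i-1}$. This turns Eq.~\eqref{eq:bellman} into Eq.~\eqref{eq:poisson}. The map $\Delta\mapsto(b_i:i\in\cX')$ is triangular with positive diagonal, and hence is a bijection. The claims follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:exist}.
\item A pair $(\theta,b)$ solves Eq.~\eqref{eq:poisson} exactly when $b_i=g_i(\theta)$ for all $i\in\cX'$ and $\theta=H(\theta)$. Now apply (a).
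\item As observed in~\cite{KSMP}, $g_{K-1}$ is increasing, and $g_{i-1}$ is increasing whenever $g_i$ is. So $H$ is nonincreasing. It follows that $\theta^\ast$ lies between $t$ and $H(t)$ for every $t$, and hence lies in every $I_k$. The interval $I_{k+1}$ is contained in one half of $I_k$, which gives the bound on the length.\qed
\end{enumerate}

\end{document}
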